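# Optimal uniform limit laws of the logarithm for the additive distribution function under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debbarh and Viallon proved uniform laws of the logarithm for additive regression estimators whose censoring weights must not depend on the covariates. We show that no censoring weights are needed when the conditional distribution function is additive. A matrix product-limit estimator obeys an exact almost sure law at the univariate rate under conditionally independent censoring, even if some covariate values are always censored early. A one-step correction attains the smallest possible constant, given by a Riccati version of Greenwood's formula. We also determine the classes of response transformations for which additivity removes the curse of dimensionality under such censoring.

## 1. Introduction

Let $(Y,C,\mathbf X)$ consist of a lifetime, a censoring time and a covariate vector in $\mathcal C=[0,1]^d$, $d\ge2$. We observe $n$ independent copies of $(Z,\delta,\mathbf X)$, where $Z=Y\wedge C$ and $\delta=\mathbb 1_{\{Y\le C\}}$. For $\psi$ in a class $\mathcal F$, we wish to estimate
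$$m_\psi(\mathbf x)=\mathbb E(\psi(Y)\mid\mathbf X=\mathbf x).$$
Each $m_\psi$ is assumed to be *additive*, that is, a sum of $d$ functions of one coordinate each.

Debbarh and Viallon [6] obtained an exact uniform rate in this model by marginal integration of inverse probability of censoring weighted [I.P.C.W.] estimators. Their Remark 2.1 describes a dilemma. The weights require $C$ to be independent of $Y$, and $\delta$ to be independent of $\mathbf X$ given $Y$. Beran's estimator [2, 4] needs only independence of $Y$ and $C$ given $\mathbf X$. However, it smooths in $d$ dimensions, and it requires *locally fair* censoring, meaning sufficient follow-up at every covariate value. Their Remark 2.4 offers two examples of classes $\mathcal F$, the identity and the indicators $\mathbb 1_{[0,t]}$, which their theory treats alike. We ask whether additivity can resolve the dilemma, and whether this depends on $\mathcal F$.

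Both answers are positive. Let $S(t,\mathbf x)=\mathbb P(Y>t\mid\mathbf X=\mathbf x)$, $N(t)=\delta\mathbb 1_{\{Z\le t\}}$ and $R(t)=\mathbb 1_{\{Z\ge t\}}$. Under conditional independence,
$$S(t-,\mathbf X)\,dN(t)+R(t)\,dS(t,\mathbf X)\tag{1.1}$$
is a martingale increment. It is *linear* in $S$ and does not involve the censoring law. Projecting it on additive functions gives an explicit estimator, whose law of the logarithm is Theorem 3.1. Theorems 3.2 and 3.3 show that a correction based on (1.1) attains the best possible constant. Theorem 3.4 shows that, in high dimension, additivity of the distribution function is also necessary for the univariate rate.

Related uniform laws were obtained without censoring in [5, 7, 9], and with Kaplan–Meier weights in [15]. See [12] for recent work on simultaneous inference in additive regression. The distribution regression of [8] relies on the same censoring assumption as [6]. Doubly robust transformations [21] relax that assumption, but they need estimates of $d$-variate nuisance functions. Additive *hazard* models accommodate covariate-dependent censoring, and pointwise limit laws are known for them [3, 14]. Our model is different, since its hazard is a ratio of additive functions.

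The closest precursors of our estimator are Aalen's least squares on the risk set [1] and the martingale equations of Peng and Huang [18] for survival models with finitely many time-varying coefficients. To our knowledge, no exact uniform law was known for the model of [6] under covariate-dependent censoring.

## 2. Hypotheses and notation

Fix $\omega>0$, $L>1$ and $s>1/2$, and set $r=\lceil s\rceil$. Let $\|\cdot\|$ denote the supremum norm. The Hölder norm $\|g\|_{(s)}$ is the maximum of the suprema of the derivatives of order less than $r$ and of the $(s-r+1)$-Hölder constants of those of order $r-1$. Let $f$ be the density of $\mathbf X$, and set $G(t,\mathbf x)=\mathbb P(C\ge t\mid\mathbf X=\mathbf x)$. Then $w=fSG$ is the density of the individuals at risk.

- $(C.1)$ $Y$ and $C$ are independent given $\mathbf X$.
- $(C.2)$ For $t\le\omega$, $S(t,\mathbf x)=1-\int_0^tp(u,\mathbf x)\,du\ge1/L$, and $\|p(t,\cdot)\|_{(s)}\le L$.
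- $(C.3)$ $f\le L$, and $\int g^2w(\omega,\mathbf x)\,d\mathbf x\ge L^{-1}\int g^2\,d\mathbf x$ for every additive $g\in L^2(\mathcal C)$.
- $(C.4)$ $p$ is continuous. For each $\ell$, the map $(t,z)\mapsto w(t,\cdot)|_{x_\ell=z}$ is continuous from $[0,\omega]\times[0,1]$ to $L^1([0,1]^{d-1})$.
- $(C.5)$ $p>0$ on $[0,\omega]\times\mathcal C$.
- $(\mathbf A)$ $S(t,\cdot)$ is additive for every $t\le\omega$.

**Remark 2.1.** Neither $f$ nor $G$ has to be continuous or positive. Condition $(C.3)$ asks only that an additive function be controlled by its values on the population still at risk. Section 4 gives an example that is not locally fair.

Divide $[0,1]$ into cells $I_j=[jh,(j+1)h)$, the last one closed, where $1/h=1/h_n$ is an integer. Set
$$a_n=\sqrt{2|\log h|/(nh)}.$$

- $(H.1)$ $h_n$ is regularly varying with negative index, and $nh^2/\log n\to\infty$.
- $(H.2)$ $h^s=o(a_n)$.

Let $V_1$ be the space of functions that are polynomials of degree less than $r$ on each cell. Let $V$ be the space of additive functions with components in $V_1$. The kernel $K_h$ of the orthogonal projection of $L^2[0,1]$ on $V_1$ vanishes unless its arguments share a cell, which we write $z\sim z'$. On $I_j^2$,
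$$K_h(z,z')=h^{-1}\kappa(z/h-j,\,z'/h-j),\qquad\kappa(y,y')=\sum_{k<r}P_k(y)P_k(y'),$$
where the $P_k$ are the orthonormal Legendre polynomials on $[0,1]$. Thus $\kappa_n(z):=hK_h(z,z)\le r^2$, with equality at $z=jh$.

Except in Theorem 3.4, $\mathcal F$ is any class of functions $\psi(y)=\mu_\psi([y,\omega])$, where the $\mu_\psi$ are signed measures on $[0,\omega]$ of bounded total variation, uniformly in $\psi$. This covers $\mathbb 1_{[0,t]}$ for $t\le\omega$, as well as $y\mathbb 1_{\{y\le\omega\}}$. Since $m_\psi=\int(1-S)\,d\mu_\psi$, every estimator of $S$ gives an estimator of $m_\psi$.

**The product-limit estimator.** Let $\mathbf e$ be a column vector listing a basis of $V$, and write $1=\mathbf e^T\boldsymbol\beta_0$. With $\mathbf M(t)=\sum_iR_i(t)\mathbf e(\mathbf X_i)\mathbf e(\mathbf X_i)^T$, set
$$\widehat S(t,\mathbf x)=\mathbf e(\mathbf x)^T\prod_{i:\,Z_i\le t}\Big\{\mathrm{Id}-\delta_i\,\mathbf M(Z_i)^{-1}\mathbf e(\mathbf X_i)\mathbf e(\mathbf X_i)^T\Big\}\boldsymbol\beta_0.\tag{2.1}$$
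Later factors stand on the left, and a factor with singular $\mathbf M(Z_i)$ is omitted. If $V$ were the space of constants, (2.1) would be the Kaplan–Meier estimator. We write $\widehat m_\psi$ for the resulting estimator of $m_\psi$.

Let $\lambda=p/S$ be the hazard. For a function $\gamma(t,\mathbf x)$, put
$$[\gamma]_\ell(t,z)=\int\gamma(t,\mathbf x)w(t,\mathbf x)\,d\mathbf x_{-\ell}\Big|_{x_\ell=z}.$$
Under $(C.3\text{-}4)$, $[\gamma]_\ell$ is continuous whenever $\gamma$ is, and $w_\ell:=[1]_\ell\ge1/L$. Define
$$\lambda_\ell=\frac{[\lambda]_\ell}{w_\ell},\qquad B_\ell(t,z)=e^{-\int_0^t\lambda_\ell(u,z)du},\qquad\Gamma_\ell(t,t',z)=B_\ell(t,z)B_\ell(t',z)\int_0^{t\wedge t'}\frac{[Sp]_\ell}{B_\ell^2w_\ell^2}(u,z)\,du.$$

**The corrected estimator.** Assume $(C.5)$, fix $\ell$ and $z$, and let primes on functions denote time derivatives. Put $A_k=[\lambda^k/(Sp)]_\ell$ for $k=0,1,2$, and consider the linear system
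$$\pi=A_0b'+A_1b,\qquad\pi'=A_1b'+A_2b.\tag{2.2}$$
With $\alpha=A_1/A_0$ and $\Delta=A_2-A_1^2/A_0\ge0$, it reads $b'=-\alpha b+\pi/A_0$, $\pi'=\Delta b+\alpha\pi$.

Let $(b_-,\pi_-)$ be the solution equal to $(0,1)$ at time $0$, so that $\pi_-\ge1$. Let $(b_+,\pi_+)$ be the solution equal to $(1/\pi_-(\omega),0)$ at time $\omega$. The system has zero trace, and therefore
$$\pi_-b_+-\pi_+b_-\equiv1.\tag{2.3}$$
Set
$$\Gamma^\star_\ell(t,t',z)=b_-(t\wedge t',z)\,b_+(t\vee t',z),\qquad\varphi_\pm(t,\mathbf x)=\frac{b_\pm'(t,x_\ell)+\lambda(t,\mathbf x)b_\pm(t,x_\ell)}{S(t,\mathbf x)p(t,\mathbf x)}.$$

These functions need only be estimated consistently. We use an independent pilot sample of size $n'\to\infty$, with $n'=o(n)$. On that sample:

- estimate $S$ by (2.1);
- estimate $p$ by difference quotients over time intervals of length of order $\sqrt{a_{n'}}$;
- estimate $[\gamma]_\ell$ by the mean of $K_{h_{n'}}(z,X_{i,\ell})R_i(t)\gamma(t,\mathbf X_i)$, with $\gamma$ replaced by its estimate.

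Solving (2.2) then gives $\bar b_\pm$ and $\bar\varphi_\pm$. The residuals of (1.1) on the main sample are
$$U_\ell[\varphi](t,z)=\frac1n\sum_iK_h(z,X_{i,\ell})\int_0^t\varphi(u,\mathbf X_i)\Big\{\widehat S(u-,\mathbf X_i)\,dN_i(u)+R_i(u)\,d\widehat S(u,\mathbf X_i)\Big\}.$$
With the $\ell$-th summand evaluated at $z=x_\ell$, define
$$\widehat S^\star(t,\mathbf x)=\widehat S(t,\mathbf x)-\sum_{\ell=1}^d\Big\{\bar b_+(t)\,U_\ell[\bar\varphi_-](t)+\bar b_-(t)\big(U_\ell[\bar\varphi_+](\omega)-U_\ell[\bar\varphi_+](t)\big)\Big\}.\tag{2.4}$$
The correction is omitted if it is undefined. We write $\widehat m^\star_\psi$ for the resulting estimator of $m_\psi$.

Finally, set
$$v_{\psi,\ell}(z)=\iint\Gamma_\ell(t,t',z)\,\mu_\psi(dt)\mu_\psi(dt'),\qquad\sigma=r\sup_{\psi\in\mathcal F}\sum_{\ell=1}^d\max_{z\in[0,1]}\sqrt{v_{\psi,\ell}(z)},\tag{2.5}$$
and define $v^\star_{\psi,\ell}$ and $\sigma^\star$ in the same way from $\Gamma^\star_\ell$.

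## 3. Main results

**Theorem 3.1.** *Under $(\mathbf A)$, $(C.1\text{-}4)$ and $(H.1\text{-}2)$,*
$$\sqrt{\frac{nh}{2|\log h|}}\ \sup_{\psi\in\mathcal F}\sup_{\mathbf x\in\mathcal C}\pm\{\widehat m_\psi(\mathbf x)-m_\psi(\mathbf x)\}\xrightarrow{a.s.}\sigma.$$

**Theorem 3.2.** *If $(C.5)$ also holds, then*
$$\sqrt{\frac{nh}{2|\log h|}}\ \sup_{\psi\in\mathcal F}\sup_{\mathbf x\in\mathcal C}\pm\{\widehat m^\star_\psi(\mathbf x)-m_\psi(\mathbf x)\}\xrightarrow{a.s.}\sigma^\star.$$
*Moreover, with $b$ ranging over the nonzero Lipschitz functions on $[0,\omega]$ that vanish at $0$,*
$$v^\star_{\psi,\ell}(z)=\max_b\frac{(\int b\,d\mu_\psi)^2}{\mathcal I_{\ell,z}(b)},\qquad\mathcal I_{\ell,z}(b)=\int_0^\omega\Big[\frac{(b'+\lambda b)^2}{Sp}\Big]_\ell(t,z)\,dt.\tag{3.1}$$

The supremum over $\psi$ in (2.5) stands outside the sum, because one $\psi$ has to serve all the coordinates. Placing it inside, as in [6, Theorem 3.2], gives in general only an upper bound.

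We next show that $\sigma^\star$ cannot be improved at resolution $h$. Fix a law satisfying the hypotheses of Theorem 3.2. Let $\mathcal N_n(\rho)$ be the set of laws $Q$ obtained by replacing $p$ with a density $p^Q$ such that
$$p^Q(t,\cdot)-p(t,\cdot)\in V\quad\text{and}\quad\|p^Q(t,\cdot)-p(t,\cdot)\|\le\rho a_n,\qquad t\le\omega.$$
Condition $(C.1)$, the law of $(\mathbf X,C)$, and the law of $Y$ given $\mathbf X$ and $Y>\omega$ are kept unchanged. For an estimator $\widetilde m$, let $D_Q(\widetilde m)=a_n^{-1}\sup_{\psi\in\mathcal F}\|\widetilde m_\psi-m^Q_\psi\|$.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.2, and let $\varepsilon>0$. For all sufficiently large $\rho$,*
$$\sup_{Q\in\mathcal N_n(\rho)}Q\{D_Q(\widehat m^\star)>\sigma^\star+\varepsilon\}\to0,\qquad\inf_{\widetilde m}\sup_{Q\in\mathcal N_n(\rho)}Q\{D_Q(\widetilde m)>\sigma^\star-\varepsilon\}\to1.$$
*The infimum runs over all estimators, including those that know $f$ and $G$.*

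This is optimality at a given resolution. It does not address the trade-off between bias and variance over a Hölder ball.

**Remark 3.1.** For $\psi=\mathbb 1_{[0,t]}$, (2.3) gives $1/v^\star_{\psi,\ell}=1/\Sigma(t)+\Lambda(t)$, where $\Sigma=b_-/\pi_-$ and $\Lambda=-\pi_+/b_+$ solve
$$\Sigma'=1/A_0-2\alpha\Sigma-\Delta\Sigma^2,\quad\Sigma(0)=0;\qquad-\Lambda'=\Delta-2\alpha\Lambda-\Lambda^2/A_0,\quad\Lambda(\omega)=0.$$
This is the two-filter formula of Kalman smoothing [10]. If $\lambda$ does not depend on $\mathbf x_{-\ell}$, then $\Delta=0$, and both $v_{\psi,\ell}$ and $v^\star_{\psi,\ell}$ reduce to Greenwood's variance $S^2(t)\int_0^t\lambda/w_\ell$. If $\Delta>0$ somewhere on $(t,\omega)$, then $\Lambda(t)>0$. In that case follow-up *after* time $t$ improves the estimation of $S(t,\cdot)$.

**Remark 3.2.** Since $(b'+\lambda b)^2/p=b'^2/p+(b^2/S)'$ and $G$ is nonincreasing in $t$, we have $\mathcal I_{\ell,z}(b)\ge\iint b'^2fG/p\,dt\,d\mathbf x_{-\ell}$. Also $\int b\,d\mu_\psi=\int\psi b'\,dt$. By (3.1) and the Cauchy–Schwarz inequality, every probability density $q_{-\ell}$ therefore satisfies
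$$v^\star_{\psi,\ell}(x_\ell)\le\int\mathbb E\Big(\frac{\psi^2(Y)}{G(Y,\mathbf x)}\,\Big|\,\mathbf X=\mathbf x\Big)\frac{q^2_{-\ell}(\mathbf x_{-\ell})}{f(\mathbf x)}\,d\mathbf x_{-\ell}.$$
Kernel factors aside, the right side is the variance function of the I.P.C.W. estimator [6, (5.14)–(5.15)]. Thus $v^\star_{\psi,\ell}$ is never larger, even when that estimator is valid.

The proofs are in Section 5. We first show that least squares on the risk set is stable in supremum norm, so that Gronwall's lemma gives the rate. We then show that the error equation splits asymptotically into scalar equations, one for each coordinate and cell.

### 3.1. Extension to arbitrary classes

Now let $\mathcal F$ be any class of bounded measurable functions vanishing on $(\omega,\infty)$, and do not assume $(\mathbf A)$. Let $\mathcal P(\mathcal F)$ be the set of laws satisfying $(C.1\text{-}3)$ for which $m_\phi$ is additive for all $\phi\in\mathcal F$. Let $\overline{\mathcal F}$ be the closed linear span of $\mathcal F$ in $L^1[0,\omega]$, and set
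$$\tau_{\mathcal F}=\sup\{t\le\omega:\ \mathbb 1_{[0,u]}\in\overline{\mathcal F}\text{ for all }u\le t\},\qquad\mathcal R_n(\psi)=\inf_{\widetilde m}\sup_{\mathcal P(\mathcal F)}\mathbb E\|\widetilde m-m_\psi\|.$$

**Theorem 3.4.** *Let $\psi\in\mathcal F$.*

*(i) If $\psi=0$ almost everywhere on $(\tau_{\mathcal F},\omega]$, then $\mathcal R_n(\psi)=O\big((\log n/n)^{s/(2s+1)}\big)$ for every $d$.*

*(ii) Otherwise $\liminf_n n^{4s/(4s+d)}\mathcal R_n(\psi)>0$. This remains true if we also require $f=1$, $G\ge1/L$ and $\|G(t,\cdot)\|_{(s)}\le L$ for $t\le\omega$.*

The rate in (i) is the classical univariate rate [22]. For $d>4s+4$, it is therefore attainable if and only if the condition in (i) holds. A finite class has $\tau_{\mathcal F}=0$. So does $\{\mathbb 1_{[0,t]}:t_0\le t\le\omega\}$, however small $t_0>0$ is. We do not claim that the exponent in (ii) is sharp.

## 4. Application

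Following [6, 7], we derive asymptotic 100% confidence bands. Fix $t_0\in(0,\omega]$ and set
$$L_n(t,\mathbf x)=a_n\sum_{\ell=1}^d\big\{\kappa_n(x_\ell)\,\bar b_-(t,x_\ell)\,\bar b_+(t,x_\ell)\big\}^{1/2}.$$
Under the hypotheses of Theorem 3.2, for each $\varepsilon\in(0,1)$, almost surely for all large $n$,
$$\begin{aligned}&|\widehat S^\star-S|\le(1+\varepsilon)L_n\quad\text{everywhere on }[t_0,\omega]\times\mathcal C,\\&|\widehat S^\star-S|>(1-\varepsilon)L_n\quad\text{somewhere on }[t_0,\omega]\times\mathcal C.\end{aligned}\tag{4.1}$$
This is proved in Paragraph 5.4.

### Illustration: censoring that is not locally fair

Let $\mathbf X$ be uniform and $C=2\omega(2-X_1-X_2)$. No individual in $T=\{x_1+x_2>3/2\}$ is followed up to time $\omega$, and $G(\omega,\cdot)=0$ on $T$. Hence neither local estimation nor inverse weighting can recover $S(\omega,\cdot)$ there.

However, with $\mathbf u_\ell$ the unit vectors, an additive $g$ satisfies
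$$g(\mathbf x)=g(\mathbf x-\tfrac12\mathbf u_1)+g(\mathbf x-\tfrac12\mathbf u_2)-g(\mathbf x-\tfrac12\mathbf u_1-\tfrac12\mathbf u_2),\qquad\mathbf x\in T.$$
The three translates of $T$ are disjoint and lie in $\mathcal C\setminus T$, so $\int_{\mathcal C}g^2\le4\int_{\mathcal C\setminus T}g^2$. Thus $(C.3)$ holds with $4L$ in place of $L$. The condition on $w$ in $(C.4)$ holds as well. For any lifetime law meeting our hypotheses, the bands (4.1) are valid on the whole cube, including $T$.

## 5. Proofs

We write $\xi_n=O_*(\epsilon_n)$ if for every $K$ there is a $c$ with $\mathbb P(|\xi_n|>c\epsilon_n)=O(n^{-K})$. We write $\xi_n=o_*(\epsilon_n)$ if this holds for every $K$ and every $c>0$. Here $\epsilon_n$ always exceeds a negative power of $n$. Such bounds imply the corresponding almost sure bounds. When they hold uniformly over a family, they pass to:

- the maximum over polynomially many members;
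- the integral $\int_0^\omega|\xi_n(t)|\,dt$, if $\xi_n(t)$ is bounded by a power of $n$ (apply Markov's inequality to the measure of the exceptional $t$);
- the supremum over $\mathbf x$ for elements of $V$, since on $V$ this supremum is equivalent to a maximum over $(r/h)^d$ grid points.

The symbol $\lesssim$ hides constants independent of $n$. By $(H.1)$, $|\log h|$ is of order $\log n$.

### 5.1. Least squares on the risk set

In this paragraph we assume only $(\mathbf A)$, $(C.1\text{-}3)$ and $(H.1)$. All bounds are uniform over the laws satisfying these hypotheses. Put
$$\nu_t=\frac1n\sum_iR_i(t)\delta_{\mathbf X_i},\qquad\mathcal K_{\ell,t}g(z)=\int K_h(z,x_\ell)g(\mathbf x)\,\nu_t(d\mathbf x).$$
Let $\Pi_t$ be the orthogonal projection on $V$ in $L^2(\nu_t)$, and let $k_t$ be its kernel. Let $k_{\ell,t}$ be the corresponding kernel for $V_1$ and the $\ell$-th marginal of $\nu_t$.

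A *box* is a slab $\{x_\ell\in I_j\}$, or the intersection of two slabs in different directions. If $\gamma$ is bounded, deterministic and supported on a box $D$, then
$$\sup_{t\le\omega}\Big|\int\gamma\,d\nu_t-\int\gamma(\mathbf x)w(t,\mathbf x)\,d\mathbf x\Big|=O_*\Big(\sqrt{|D|\log n/n}\Big)=o_*(|D|).\tag{5.1}$$
To see this, cover the indicators $\mathbb 1_{\{Z\ge t\}}$ by $O(n)$ brackets of probability at most $1/n$, and use Inequality A.1 and $(H.1)$.

Every $g\in V$ can be written as $\sum_\ell g_\ell(x_\ell)$ with $\sum_\ell\|g_\ell\|_2^2=\|g\|_2^2$, by centring $g_2,\dots,g_d$. Expanding the $g_\ell$ in Legendre polynomials on each cell, (5.1) gives
$$\int g^2d\nu_t=\int g^2w\,d\mathbf x+o_*(1)\|g\|_2^2,$$
uniformly in $g$ and $t$. Hence there is an event $\Omega_n$, whose complement has probability $O(n^{-K})$ for every $K$, on which
$$\nu_t(D)\lesssim|D|\ \text{ for all boxes},\qquad\int g^2d\nu_t\gtrsim\|g\|_2^2\ \text{ for all }g\in V,\qquad t\le\omega.\tag{5.2}$$

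The next lemma uses the smoothing effect of off-diagonal projections, as in the theory of smooth backfitting [16].

**Lemma 5.1.** *On $\Omega_n$, the following hold uniformly in $t\le\omega$.*

*(a) For bounded $g$, $\|\mathcal K_{\ell,t}g\|\lesssim\|g\|$. If $u\in V_1$ and $m\ne\ell$, then $\|\mathcal K_{\ell,t}(g\,u(x_m))\|\lesssim\|g\|\,\|u\|_1$.*

*(b) For $g\in V$, $\|g\|\lesssim\max_\ell\|\mathcal K_{\ell,t}g\|$. For bounded $g$, $\|\Pi_tg\|\lesssim\|g\|$.*

*(c) $|k_{\ell,t}(z,z')|\lesssim h^{-1}\mathbb 1_{\{z\sim z'\}}$, and $k_t(\mathbf x,\mathbf y)=\sum_\ell k_{\ell,t}(x_\ell,y_\ell)+O(1)$.*

PROOF. Part (a) follows from the first half of (5.2) and from $h\sum_j\sup_{I_j}|u|\lesssim\|u\|_1$.

For (b), let $H=\max_\ell\|\mathcal K_{\ell,t}g\|$. For $u\in V_1$ we have $\int u(x_\ell)g\,d\nu_t=\int u\,\mathcal K_{\ell,t}g\,dz$. Therefore
$$\|g\|_2^2\lesssim\int g^2d\nu_t\le H\sum_\ell\|g_\ell\|_1\lesssim H\|g\|_2,$$
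which gives $\sum_\ell\|g_\ell\|_1\lesssim H$. Now take $u=g_\ell\mathbb 1_{I_j}$. By (5.2) and (a),
$$\|u\|\,\|u\|_1\lesssim\|u\|_2^2\lesssim\int u^2d\nu_t=\int u\,\mathcal K_{\ell,t}\Big(g-\sum_{m\ne\ell}g_m\Big)dz\lesssim H\|u\|_1.$$
This proves the first claim. The second follows because $\mathcal K_{\ell,t}\Pi_t=\mathcal K_{\ell,t}$.

For (c), functions supported on different cells are orthogonal, and $k_{\ell,t}(z,z)=\sup_{u\in V_1}u(z)^2/\int u^2d\nu_t\lesssim1/h$. This gives the first bound. Next, $\mathcal K_{\ell,t}$ maps both $k_t(\cdot,\mathbf y)$ and $k_{\ell,t}(\cdot,y_\ell)$ to $K_h(\cdot,y_\ell)$. By (a), it maps $k_t(\cdot,\mathbf y)-\sum_mk_{m,t}(\cdot,y_m)$ to a function that is $O(1)$. Now apply (b). $\square$

By $(C.1)$, the processes $M_i(t)=N_i(t)-\int_0^tR_i(u)\lambda(u,\mathbf X_i)\,du$ are martingales without common jumps, for the filtration generated by the covariates and the observed past.

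**Lemma 5.2.** *Fix $\mathbf x$. Let $H_i$ be predictable processes such that*
$$|H_i(t)|\le\xi_nh^{-1}\sum_\ell\mathbb 1_{\{X_{i,\ell}\sim x_\ell\}}+\xi_n',\qquad\xi_n,\xi_n'=O_*(1).$$
*Then $\sup_{t\le\omega}|n^{-1}\sum_i\int_0^tH_i\,dM_i|=O_*(a_n)$. This supremum is $o_*(a_n)$ if $\xi_n=o_*(1)$. The oscillation over a fixed time interval of length $\eta$ is $O_*(\sqrt\eta\,a_n)$, with $c$ independent of $\eta$.*

PROOF. Replace $\xi_n,\xi_n'$ by constants $c_1,c_2$ that bound them outside an event of probability $O(n^{-K})$, and truncate the $H_i$ accordingly. Truncation preserves predictability. The jumps are then $O(1/(nh))$. On $\Omega_n$, the predictable variation over an interval of length $\eta$ is $\lesssim\eta(c_1^2/h+c_2^2)/n$. Apply Inequality A.1. $\square$

Set $e_t=\widehat S(t,\cdot)-S(t,\cdot)$ and
$$\mathcal M_t=\frac1n\sum_i\int_0^tk_u(\cdot,\mathbf X_i)\,\widehat S(u-,\mathbf X_i)\,dM_i(u).$$
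On $\Omega_n$, definition (2.1) says that $d\widehat S=-\Pi_t(\lambda\widehat S)\,dt-d\mathcal M_t$. Since $\lambda S=p$,
$$de_t=-\Pi_t(\lambda e_t)\,dt+(p-\Pi_tp)\,dt-d\mathcal M_t.\tag{5.3}$$

Additivity of $g$ is equivalent to the identity $g(\mathbf x)=\sum_\ell g(x_\ell\mathbf u_\ell)-(d-1)g(\mathbf 0)$. Differentiate this identity for $S(t,\cdot)$ in $t$ at rational $\mathbf x$, and extend by continuity in $\mathbf x$. This shows that $p(t,\cdot)$ is additive for almost every $t$. By Taylor's formula it lies within $O(h^s)$ of $V$, and Lemma 5.1(b) gives
$$\|p-\Pi_tp\|\lesssim h^s.\tag{5.4}$$

**Proposition 5.1.** $\sup_{t\le\omega}\|e_t\|=O_*(a_n+h^s)$.

PROOF. Let $\mathcal M^\circ$ be $\mathcal M$ with $\widehat S(u-,\mathbf X_i)$ truncated to $[-2,2]$. By Lemmas 5.1(c) and 5.2, $\sup_t\|\mathcal M^\circ_t\|=O_*(a_n)$. The two processes agree up to and including the first time at which $\|\widehat S(t,\cdot)\|>2$. On that interval, (5.3), (5.4) and Gronwall's lemma give
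$$\|e_t\|\lesssim h^s+\sup_u\|\mathcal M_u^\circ\|.$$
When the right side is small, this forces $\|\widehat S(t,\cdot)\|<2$. So no such first time occurs in $[0,\omega]$. $\square$

### 5.2. Linearization

We now add $(C.4)$ and $(H.2)$. A superscript $h$ means that the argument $z$ is replaced by the left endpoint of its cell. For bounded deterministic $\varphi$, put
$$W_\ell[\varphi](t,z)=\frac1n\sum_iK_h(z,X_{i,\ell})\int_0^t(\varphi S)(u,\mathbf X_i)\,dM_i(u).$$
Let $E_\ell=-B_\ell^h\,W_\ell[1/(B_\ell^hw_\ell)]$. Then $E_\ell(t,\cdot)\in V_1$, and
$$dE_\ell=-\lambda_\ell^hE_\ell\,dt-dW_\ell[1/w_\ell].\tag{5.5}$$
By Lemma 5.2, uniformly in $t$ and $z$,
$$E_\ell=-B_\ell\,W_\ell[1/(B_\ell w_\ell)]+o_*(a_n)=O_*(a_n).\tag{5.6}$$
We regard $E_\ell$ as a function of $x_\ell$.

**Lemma 5.3.** *Let $\gamma_n(t,\mathbf x)$ be deterministic functions converging uniformly to a continuous $\gamma$. Then*
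$$\int_0^\omega\big\|\mathcal K_{\ell,t}(\gamma_nE_m)-\mathbb 1_{\{m=\ell\}}[\gamma]_\ell E_\ell\big\|\,dt=o_*(a_n).\tag{5.7}$$
*Moreover, uniformly in $t$, $z$ and $\mathbf y$,*
$$k_{\ell,t}(z,y_\ell)=\frac{K_h(z,y_\ell)}{w_\ell(t,y_\ell)}+o_*(1/h)\mathbb 1_{\{z\sim y_\ell\}},\tag{5.8}$$
$$\mathcal K_{\ell,t}\big(\gamma_nk_t(\cdot,\mathbf y)\big)(z)=[\gamma]^h_\ell(t,z)\frac{K_h(z,y_\ell)}{w_\ell(t,y_\ell)}+o_*(1/h)\mathbb 1_{\{z\sim y_\ell\}}+O_*(1).\tag{5.9}$$

PROOF. By Lemma 5.1(a), we may replace $\gamma_n$ by $\gamma$ and freeze its time argument on a fine fixed grid, with arbitrarily small error in the two estimates below. Expand in Legendre polynomials, and use (5.1) and the continuity of $[\gamma]_\ell$. Uniformly in $t$, $z$ and $u\in V_1$, we obtain
$$\mathcal K_{\ell,t}(\gamma_nu(x_\ell))(z)=[\gamma]_\ell(t,z)u(z)+o_*(1)\sup_{z'\sim z}|u(z')|,\tag{5.10}$$
$$\mathcal K_{\ell,t}(\gamma_nu(x_m))(z)=\int\beta_{t,z}(y)u(y)\,dy+o_*(1)\|u\|,\qquad m\ne\ell.$$
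Here $\beta_{t,z}(x_m)=\int K_h(z,x_\ell)\gamma w\,d\mathbf x_{-m}$ is deterministic and uniformly bounded.

For $u=E_m(t,\cdot)$, the last integral is an average of $n$ independent, centred and uniformly bounded variables. It is therefore $O_*(\sqrt{\log n/n})=o_*(a_n)$ for each $t$. This is uniform in $z$, because the integral belongs to $V_1$ as a function of $z$. Integrating in $t$ proves (5.7).

Taking $\gamma_n=1$ and $u=k_{\ell,t}(\cdot,y_\ell)$ in (5.10) gives (5.8). For (5.9), decompose $k_t$ by Lemma 5.1(c). Apply (5.10) and (5.8) to the $\ell$-th term, and Lemma 5.1(a) to the others. $\square$

**Proposition 5.2.** $\sup_{t\le\omega}\|e_t-\sum_\ell E_\ell(t,\cdot)\|=o_*(a_n)$.

PROOF. Put $E=\sum_mE_m$ and $g_t=\Pi_t(\lambda E)-\sum_m\lambda_m^hE_m\in V$. Then
$$\mathcal K_{\ell,t}g_t=\sum_m\mathcal K_{\ell,t}\big((\lambda-\lambda_m^h)E_m\big).$$
Since $[\lambda-\lambda_\ell]_\ell=0$, (5.7) and Lemma 5.1(b) give
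$$\int_0^\omega\|g_t\|\,dt=o_*(a_n).\tag{5.11}$$
By Lemma 5.1(c), (5.8), Proposition 5.1 and Lemma 5.2, the process $\mathcal D=\mathcal M-\sum_\ell W_\ell[1/w_\ell]$ is uniformly $o_*(a_n)$. Subtracting the equations (5.5) from (5.3) gives
$$d(e-E)=-\Pi_t\big(\lambda(e-E)\big)\,dt+(p-\Pi_tp-g_t)\,dt-d\mathcal D.$$
Conclude by Gronwall's lemma, using (5.4) and $(H.2)$. $\square$

**Proposition 5.3.** *Let $\varphi_n$ be deterministic functions converging uniformly to a continuous $\varphi$. Suppose that $\pi=[\varphi]_\ell$ satisfies $\pi'=[\lambda\varphi]_\ell$. Then, uniformly in $t$ and $z$,*
$$U_\ell[\varphi_n]=W_\ell[\varphi]+\pi E_\ell+o_*(a_n).$$

PROOF. Substitute $dN_i=dM_i+R_i\lambda\,du$ and (5.3) in the definition of $U_\ell$. This gives
$$\begin{aligned}U_\ell[\varphi_n](t,z)={}&\frac1n\sum_iK_h(z,X_{i,\ell})\int_0^t\varphi_n(u,\mathbf X_i)\widehat S(u-,\mathbf X_i)\,dM_i\\&+\int_0^t\mathcal K_{\ell,u}\big(\varphi_n\{\lambda e_u-\Pi_u(\lambda e_u)+p-\Pi_up\}\big)(z)\,du\\&-\frac1n\sum_i\int_0^t\mathcal K_{\ell,u}\big(\varphi_nk_u(\cdot,\mathbf X_i)\big)(z)\,\widehat S(u-,\mathbf X_i)\,dM_i.\end{aligned}$$
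We evaluate each line up to $o_*(a_n)$.

The first line is $W_\ell[\varphi]$, by Lemma 5.2 and Proposition 5.1.

In the second line, Proposition 5.2, (5.11) and (5.4) allow us to replace the braces by $\sum_m(\lambda-\lambda_m)E_m$. By (5.7), this line is $\int_0^t(\pi'-\lambda_\ell\pi)^hE_\ell\,du$.

The third line is $-\int_0^t\pi^h\,dW_\ell[1/w_\ell]$, by (5.9) and Lemma 5.2.

By (5.5), the last two expressions add up to $\pi^hE_\ell=\pi E_\ell+o_*(a_n)$. $\square$

### 5.3. A univariate law of the logarithm

The proof of the next lemma follows the blocking scheme of [9].

**Lemma 5.4.** *Let $\zeta$ be a bounded function of one observation with $\mathbb E(\zeta\mid X_\ell)=0$. Let $f_\ell$ be the density of $X_\ell$, and suppose that $v(z)=f_\ell(z)\mathbb E(\zeta^2\mid X_\ell=z)$ is continuous. Then $T_n(z)=n^{-1}\sum_iK_h(z,X_{i,\ell})\zeta_i$ satisfies, almost surely,*
$$\limsup_n\sup_z\Big\{\frac{|T_n(z)|}{a_n}-\sqrt{\kappa_n(z)v(z)}\Big\}\le0,\qquad\lim_n\sup_z\frac{\pm T_n(z)}{a_n}=r\max\sqrt v.$$

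PROOF. *Upper bound part.* Fix a small $\eta>0$, and let $n_k=\lfloor(1+\eta)^k\rfloor$ and $\bar h=h_{n_k}$. Consider the $O(1/\bar h)$ functions
$$g(u)=\kappa\big(y,(u-a)/\bar h\big)\mathbb 1_{[a,a+\bar h)}(u),\qquad a\in\eta\bar h\mathbb Z\cap[0,1],\quad y\in\eta\mathbb Z\cap[0,1).$$
Put $s_g^2=\int_0^1g^2v\lesssim\bar h$. By Inequality A.1, for some $c>0$ and all large $k$,
$$\mathbb P\Big\{\max_{n\le n_k}\Big|\sum_{i\le n}g(X_{i,\ell})\zeta_i\Big|>\big(s_g+\eta\sqrt{\bar h}\big)\sqrt{2n_k|\log\bar h|}\Big\}\le2\bar h^{1+c\eta^2}.$$
These probabilities are summable over $g$ and $k$, since $\bar h$ decays geometrically.

For $n_{k-1}<n\le n_k$ and large $k$, regular variation gives $|h_n/\bar h-1|\lesssim\eta$. Hence, at each grid point $z=(j+y)h$, one of these functions satisfies $\int(hK_h(z,\cdot)-g)^2\lesssim\eta h$. By Inequality A.1, replacing $hK_h(z,\cdot)$ by $g$ changes $T_n(z)$ by $O_*(\sqrt\eta\,a_n)$. Also,
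$$\big|s_g-\sqrt{h\kappa_n(z)v(z)}\big|\lesssim\sqrt{\eta h}.$$
Between grid points in a cell, the polynomial $T_n$ varies by $\lesssim\eta\|T_n\|=O_*(\eta a_n)$, and $\sqrt{\kappa_nv}$ varies by $O(\eta)+o(1)$. Letting $\eta\to0$ proves the first claim.

*Lower bound part.* We may assume $\max v>0$. There are at least $c/h$ cells on which $v\ge(1-\eta)\max v$. Given the $X_{i,\ell}$, the corresponding variables $T_n(jh)$ are independent. By Inequality A.1, their conditional variances all exceed $(1-2\eta)r^2\max v/(nh)$, outside an event of summable probability. By Inequality A.2, each $\pm T_n(jh)$ then exceeds $\sqrt{2(1-\eta)|\log h|}$ conditional standard deviations with probability at least $h^{1-\eta^2}$. The probability that none does is at most $\exp(-ch^{-\eta^2})$, which is summable in $n$. Let $\eta\to0$. $\square$

### 5.4. Proofs of Theorems 3.1 and 3.2

*Representation of the errors.* For $\widehat S$, Proposition 5.2 and (5.6) give the representation we need.

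For $\widehat S^\star$, the pilot estimates of $S$ and $p$ converge uniformly almost surely, by Proposition 5.1 and the continuity of $p$. So do those of the $A_k$, by Lemma 5.1(a) and (5.10) with $u=1$. Continuous dependence on the coefficients in (2.2) then gives uniform convergence of $\bar b_\pm$ and $\bar\varphi_\pm$. We condition on the pilot sample.

System (2.2) says exactly that $[\varphi_\pm]_\ell=\pi_\pm$ and $[\lambda\varphi_\pm]_\ell=\pi_\pm'$, so Proposition 5.3 applies. By (2.3) and $\pi_+(\omega)=0$, the coefficient of $E_\ell(t)$ in the braces of (2.4) is $1$. These terms therefore cancel $e_t$, and uniformly in $t$ and $\mathbf x$,
$$\widehat S^\star-S=-\sum_\ell\Big\{b_+(t)W_\ell[\varphi_-](t)+b_-(t)\big(W_\ell[\varphi_+](\omega)-W_\ell[\varphi_+](t)\big)\Big\}+o_*(a_n).\tag{5.12}$$

*Covariances.* Fix $t$. In (5.6) and (5.12), the continuous outer coefficients may be evaluated at $X_{i,\ell}$ instead of $z$. Passing through the left endpoint of the cell, Lemma 5.2 shows that this costs $o_*(a_n)$. The $\ell$-th term then has the form of Lemma 5.4, with
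$$\zeta(t)=-\int_0^\omega(\Phi_tS)(u,\mathbf X)\,dM(u),\qquad f_\ell(z)\,\mathbb E\big(\zeta(t)\zeta(t')\mid X_\ell=z\big)=\int_0^\omega[\Phi_t\Phi_{t'}Sp]_\ell\,du.$$

For $\widehat S$, we have $\Phi_t(u)=\mathbb 1_{\{u\le t\}}B_\ell(t)/(B_\ell w_\ell)(u)$, and the covariance is $\Gamma_\ell$.

For $\widehat S^\star$, we have $\Phi_t=(g_t'+\lambda g_t)/(Sp)$ with $g_t=\Gamma_\ell^\star(t,\cdot,z)$. The covariance is the bilinear form $\mathcal I_{\ell,z}(g_t,g_{t'})$. For Lipschitz $b$ with $b(0)=0$, (2.2) and (2.3) give
$$\mathcal I_{\ell,z}(g_t,b)=b_+(t)\int_0^t(\pi_-b)'+b_-(t)\int_t^\omega(\pi_+b)'=b(t).$$
So the covariance is $\Gamma^\star_\ell$. The same identity and the Cauchy–Schwarz inequality prove (3.1), with equality for $b=\int g_t\,\mu_\psi(dt)$.

*Uniformity in $\psi$.* Suppose first that $\mu_\psi$ has finite support. Apply Lemma 5.4 to $\int\zeta(t)\mu_\psi(dt)$ in each coordinate. The supremum over $\mathcal C$ of a sum of univariate functions is the sum of their suprema. Both theorems therefore hold for any finite class of such $\psi$.

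In general, move the mass of each $\mu_\psi$ to a grid of mesh $\eta$, and round the weights with total error at most $\eta$. This produces a finite class. By the oscillation bound of Lemma 5.2, the normalized errors change, in the almost sure upper limit, by an amount that tends to $0$ with $\eta$, uniformly in $\psi$. The same is true of the constants (2.5), because $\Gamma_\ell$ and $\Gamma^\star_\ell$ are uniformly continuous. Letting $\eta\to0$ proves both theorems.

Finally, $b_-b_+$ is bounded away from $0$ for $t\ge t_0$. The first line of (4.1) follows from the first claim of Lemma 5.4 and the same discretization in $t$. The second line follows from Theorem 3.2 with $\mathcal F=\{\mathbb 1_{[0,\omega]}\}$ and from $\kappa_n\le r^2$. $\square$

### 5.5. Proof of Theorem 3.3

*Upper bound part.* Under $Q\in\mathcal N_n(\rho)$, the functions $p$, $S$, $\lambda$ and $w$ change uniformly by $O(a_n)$. The distance from $p(t,\cdot)$ to $V$ does not change. Paragraphs 5.1 and 5.2 used smoothness only through that distance, and continuity only up to uniform $o(1)$ errors. The pilot acquires an additional bias $O(a_n)=O(a_{n'})$ and remains consistent.

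Hence (5.12) holds uniformly in $Q$, with $S^Q$ in place of $S$ and with the $M_i$ compensated under $Q$. The covariances are $\Gamma_\ell^\star+o(1)$. Reduce to a finite class as above, and apply Inequality A.1 at the $O(1/h)$ grid points used in Lemma 5.4. This proves the first claim.

*Lower bound part.* We use a prior of independent signs, as in [13]. The difficulty is that slabs in different directions overlap, so the likelihood does not factorize. We remove it by writing the additive law as a mixture.

We may assume $\sigma^\star>0$. Fix $\psi\in\mathcal F$ nearly attaining the supremum in $\sigma^\star$, and a small $\eta>0$. Let $z_\ell$ maximize $v^\star_{\psi,\ell}$, with maximum $v_\ell>0$. By (3.1), choose $b_\ell$ with
$$\int b_\ell\,d\mu_\psi=1,\qquad\mathcal I_{\ell,z_\ell}(b_\ell)=1/v_\ell.$$
Let $T_\ell\subset[0,1]$ be an interval of length $\eta'$ containing $z_\ell$. For the cells $I_j\subset T_\ell$, put $g_j=hK_h(jh,\cdot)/r^2$. Then $g_j(jh)=1$, $|g_j|\le1$ and $\int g_j^2=h/r^2$.

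For independent uniform signs $\epsilon_{\ell j}$, define
$$S^\epsilon(t,\mathbf x)=S(t,\mathbf x)+\sum_\ell\theta_\ell b_\ell(t)\sum_j\epsilon_{\ell j}g_j(x_\ell),\qquad\theta_\ell=(1-\eta)r\sqrt{v_\ell}\,a_n.$$
By $(C.5)$, these define laws in $\mathcal N_n(\rho)$ for $\rho$ and $n$ large.

Let $k(\mathbf x)$ be the number of $\ell$ with $x_\ell\in T_\ell$. When $k(\mathbf X)\ge1$, draw a label $\ell$ uniformly among these coordinates. Then draw $Y$ from the survival function
$$S+k(\mathbf X)\,\theta_\ell b_\ell\sum_j\epsilon_{\ell j}g_j(X_\ell).$$
Averaging over the label gives back $S^\epsilon$. Revealing the labels can only help the estimator. Given the covariates and labels, the experiment is now a product over the pairs $(\ell,j)$.

An observation assigned to $(\ell,j)$ has conditional density $1+\epsilon_{\ell j}u_i$ with respect to the unperturbed law, where
$$u_i=-k(\mathbf X_i)\,\theta_\ell\,g_j(X_{i,\ell})\int_0^\omega\frac{b_\ell'+\lambda b_\ell}{p}\,dM_i=O(a_n).$$
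Indeed, the integral equals $b_\ell'/p$ at an uncensored $Z_i\le\omega$, and it equals $-b_\ell/S$ at $Z_i\wedge\omega$ otherwise.

Let $D_{\ell j}^2$ be the sum of the unperturbed conditional variances of these $u_i$. On the slab, $k=1$ outside a set of $\mathbf x_{-\ell}$ of measure at most $d\eta'$. As $\eta'\to0$, the mean of $D_{\ell j}^2$ is therefore within a factor arbitrarily close to $1$ of
$$n\theta_\ell^2\frac{h}{r^2v_\ell}=2(1-\eta)^2|\log h|.$$
Including the $o(n)$ pilot observations does not affect this. Fix $\eta'$ small. By Inequality A.1, with probability tending to one, all pairs satisfy
$$|\log h|\lesssim D^2_{\ell j}\le2(1-\eta)|\log h|.$$

Condition on such covariates and labels. Under $\epsilon_{\ell j}=1$, the log likelihood ratio $\sum_i\log\{(1-u_i)/(1+u_i)\}$ has mean $-(2+o(1))D_{\ell j}^2$ and variance $(4+o(1))D_{\ell j}^2$. Its summands are $O(a_n)$. By Inequality A.2, it is positive with probability at least $h^{1-\eta^2}$. The Bayes error for $\epsilon_{\ell j}$ is thus at least $h^{1-\eta^2}/2$. If $q_{\ell j}$ is the posterior probability that $\epsilon_{\ell j}=1$, it follows that
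$$\mathbb E\,q_{\ell j}(1-q_{\ell j})\ge h^{1-\eta^2}/4.$$

Take two independent posterior draws $\epsilon,\epsilon'$. Suppose that each coordinate $\ell$ has a cell $j_\ell$ with $(\epsilon_{\ell j_\ell},\epsilon'_{\ell j_\ell})=(1,-1)$. Then $m_\psi^\epsilon$ and $m_\psi^{\epsilon'}$ differ by $2\sum_\ell\theta_\ell$ at $(j_1h,\dots,j_dh)$, so no estimate is within less than $\sum_\ell\theta_\ell$ of both. Jensen's inequality and independence give
$$\mathbb P\Big\{\|\widetilde m_\psi-m^\epsilon_\psi\|<\sum_\ell\theta_\ell\Big\}^2\le\sum_\ell\prod_j\big(1-\mathbb E\,q_{\ell j}(1-q_{\ell j})\big)\le d\exp(-ch^{-\eta^2})\to0.$$
Since $\sum_\ell\theta_\ell/a_n$ can be made arbitrarily close to $\sigma^\star$, the proof is complete. $\square$

### 5.6. Proof of Theorem 3.4

(i) Since $p\le L$, convergence of functions $\phi$ in $L^1[0,\omega]$ implies uniform convergence of the $m_\phi$. Hence $(\mathbf A)$ holds on $[0,\tau_{\mathcal F}]$. Condition $(C.3)$ holds at $\tau_{\mathcal F}$ because $w$ is nonincreasing in $t$.

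Take $h\sim(\log n/n)^{1/(2s+1)}$, and estimate $m_\psi$ by $-\int_0^{\tau_{\mathcal F}}\psi\,d\widehat S$, truncated at $\pm\|\psi\|$. Integrating (5.3) against $\psi$, and using (5.4), Proposition 5.1 and Lemma 5.2, shows that the error is $O_*(a_n+h^s)$, uniformly over $\mathcal P(\mathcal F)$. The truncation converts this into a bound on the risk.

(ii) We perturb the lifetime and censoring laws by the same random field, an idea used for missing data in [19, 20].

*Choice of the directions.* By hypothesis there is a $t_0>0$ such that $\mathbb 1_{[0,t_0]}\notin\overline{\mathcal F}$ and $t_0$ is smaller than the upper end of the essential support of $\psi$. The Hahn–Banach theorem gives a Lipschitz $b$ with $b(0)=0$, $b(t_0)\ne0$, and $\int\phi b'=0$ for all $\phi\in\mathcal F$. Put
$$\Psi_\varrho(t)=\big(b'(t)+\varrho b(t)\big)\Big(\psi(t)-\varrho\int_t^\omega\psi(y)e^{-\varrho(y-t)}dy\Big).$$
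For almost every $t$ near $t_0$, both factors are entire functions of $\varrho$, and neither vanishes identically. For the second factor, this follows from uniqueness of the Laplace transform.

By Fubini's theorem, we can therefore choose $\varrho\in(0,1)$ with $e^{-2\varrho\omega}>1/L$ such that $\Psi_\varrho$ is not almost everywhere zero. Let $S_0(t)=e^{-\varrho t}$. Choose a smooth $\chi$, compactly supported in $(0,\omega)$, with $\int\chi\Psi_\varrho/S_0\ne0$.

*The laws.* Let $g$ be smooth, supported in $(-1,1)^d$, and such that $\sum_{\mathbf j\in\mathbb Z^d}g^2(\cdot-\mathbf j)=1$. For independent uniform signs $\epsilon_{\mathbf j}$, put
$$\xi(\mathbf x)=\sum_{\mathbf j\in\{0,\dots,J\}^d}\epsilon_{\mathbf j}\,g(J\mathbf x-\mathbf j),\qquad J=\lceil n^{2/(4s+d)}\rceil,\qquad\theta=\theta_0J^{-s}.$$
On $\mathcal C$, the field $\xi$ is uniformly bounded, $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\|\theta\xi\|_{(s)}\lesssim\theta_0$.

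Define $P_\epsilon$ by $f=1$, condition $(C.1)$, and, for $t\le\omega$,
$$S=S_0+\theta\xi(\mathbf x)b(t),\qquad G=S_0+\theta x_1\xi(\mathbf x)\chi(t).$$
Put the remaining masses of $C$ and $Y$ at $\omega+1$ and $\omega+2$. Every $m_\phi$, $\phi\in\mathcal F$, is then constant. For small $\theta_0$, $P_\epsilon$ belongs to $\mathcal P(\mathcal F)$ and meets the additional requirements.

Average the law of one observation over $\epsilon$, and write $u=\theta^2x_1$. The conditional survival function of $Z$ and the uncensored and censored subdensities become
$$H=S_0^2+ub\chi,\qquad H_1=\varrho S_0^2-ub'\chi,\qquad H_0=\varrho S_0^2-ub\chi'.$$
This is exactly the observed law under $P_*$, in which $Y$ and $C$ are conditionally independent with hazards $H_1/H$ and $H_0/H$. These hazards depend on $\mathbf x$ only through $u$, and do so smoothly. Hence $P_*$ is admissible too.

Differentiating in $u$ at $0$ shows that, under $P_*$,
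$$m_\psi(\mathbf u_1)-m_\psi(\mathbf 0)=-\theta^2\int\chi\Psi_\varrho/S_0+O(\theta^4).\tag{5.13}$$
Under every $P_\epsilon$, this difference is $0$.

*Indistinguishability.* Let $1+l_\epsilon$ be the density of one observation under $P_\epsilon$ with respect to $P_*$. Then $|l_\epsilon|\lesssim\theta$, and $l_\epsilon$ averages to zero over $\epsilon$. For an independent copy $\epsilon'$, the variable $\Phi=\int l_\epsilon l_{\epsilon'}\,dP_*$ is centred. Changing one sign changes $\Phi$ by $O(\theta^2J^{-d})$. By Inequality A.3, the chi-square divergence of the mixture $\mathbb E_\epsilon P_\epsilon^n$ from $P_*^n$ is
$$\mathbb E(1+\Phi)^n-1\le\mathbb Ee^{n\Phi}-1\le\exp(cn^2\theta^4J^{-d})-1\le e^{c\theta_0^4}-1.$$
For small $\theta_0$, the total variation distance is at most $1/2$. Le Cam's two-hypothesis argument and (5.13) give $\mathcal R_n(\psi)\gtrsim\theta^2\gtrsim n^{-4s/(4s+d)}$. $\square$

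## Appendix

INEQUALITY A.1 ([11]; [24, Lemma 2.1]). Let $M$ be a martingale starting at $0$, either in discrete time or a stochastic integral with respect to compensated counting processes. If its jumps are bounded by $b$, then for $y,v>0$,
$$\mathbb P\Big\{\sup_{t\le T}|M_t|\ge y,\ \langle M\rangle_T\le v\Big\}\le2\exp\Big(-\frac{y^2}{2(v+by)}\Big).$$

INEQUALITY A.2 (Kolmogorov; [23, Theorem 5.2.2]). For each $\eta>0$ there are $y_0,c_0>0$ with the following property. Let the $\xi_i$ be independent, centred and bounded by $b$, with total variance $v$. If $y\ge y_0$ and $yb\le c_0\sqrt v$, then
$$\mathbb P\Big\{\sum_i\xi_i>y\sqrt v\Big\}\ge e^{-(1+\eta)y^2/2}.$$

INEQUALITY A.3 ([17]). Let $\Phi$ be a function of independent variables, and suppose that changing the $j$-th variable changes $\Phi$ by at most $c_j$. Then $\mathbb Ee^{\Phi-\mathbb E\Phi}\le\exp(\sum_jc_j^2/8)$.
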